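# Stochastic Parallel Scheduling with Bandit Feedback via Random Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler repeatedly commits to a schedule of $n$ jobs on $m$ identical machines and observes only its total completion time. The job sizes lie in $[0,1]$ and are drawn afresh in each period from an unknown, possibly correlated, distribution. Benadè, Das, and Lavastida (SPAA 2025) showed that $O(\frac{n^5}{m}\sqrt{T\log T})$ expected regret against the best fixed schedule is achievable over $T$ periods with $O(T+n^4)$ total work.

We give a short, self-contained proof of this theorem that treats every $m$ at once. Our algorithm is randomized. It tries a random swap of two jobs and keeps the swap unless it overspends a budget. The analysis needs only bubble sort, Wald's identity, and Kolmogorov's inequality. It gives regret $O(\frac{n^5}{m}\sqrt{T})$ with $O(T+n)$ total work and no knowledge of $T$. We also give a short proof of their single machine lower bound of $\Omega(n\sqrt T)$, which extends to $\Omega(\frac nm\sqrt T)$ for all $m<n$.

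**Keywords:** stochastic scheduling, bandit feedback, local search

## 1 Introduction

If the mean job sizes are known, a fixed schedule of minimum expected total completion time can be found by sorting. Benadè, Das, and Lavastida [3] asked how well one can do when the means are unknown and running a schedule reveals nothing but its cost.

In their model there are $n$ jobs, $m$ identical machines, and an unknown distribution $\mathcal D$ on $[0,1]^n$ with means $\mu_1,\dots,\mu_n$. The coordinates of $\mathcal D$ may be correlated. A *schedule* assigns the jobs to machines and orders the jobs on each machine. In period $t$ the algorithm commits to a schedule $\sigma^t$. A size vector $P^t\sim\mathcal D$ is then drawn independently of the past, and the algorithm observes only the sum of completion times $\mathrm{COST}(\sigma^t,P^t)$.

Let $\mathrm{OPT}$ be the least expected cost of a schedule, and call $\Delta(\sigma):=\mathbb E[\mathrm{COST}(\sigma,P)]-\mathrm{OPT}\ge0$ the *gap* of $\sigma$. The regret of an algorithm $\mathcal A$ is

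$$\mathrm{Regret}(\mathcal A,T)=\mathbb E\Big[\sum_{t=1}^T\Delta(\sigma^t)\Big].$$

*Work* is the computation spent on choosing schedules. The current schedule is kept in memory and edited in place, as the $O(T+n^4)$ bound of [3] also requires. Arithmetic operations and uniform draws from $[n]$ take unit time.

The single machine algorithm of [3] keeps a confidence interval for each pair of jobs and records the pairs it has resolved in a precedence graph. Exploring one pair can invert another that is already resolved, and this is handled by a case analysis over triples of jobs. For parallel machines, [3] changes both the exploration step and the regret analysis, because some swaps carry no information. All of this serves to learn the order of the jobs with high confidence, which suggests a question:

> *Can the same guarantees be obtained without ever certifying the order of any two jobs?*

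### 1.1 Our Contributions

We show that they can, using one algorithm and one argument for every $m$.

**Single and Parallel Machines:** The following result implies both upper bounds of [3]: its Theorem 1.1 (the case $m=1$) and its Theorem 1.2.

**Theorem 1.1.** *There is a randomized algorithm $\mathcal A$ for completion time scheduling on $m$ identical machines under bandit feedback such that, for every distribution $\mathcal D$ on $[0,1]^n$ and every $T\ge1$,*
$$\mathrm{Regret}(\mathcal A,T)\le 104\,\frac{n^5}{m}\sqrt T .$$
*The algorithm is not given $T$. After $O(n)$ initial work, it does $O(1)$ work per period in the worst case.*

The algorithm tests a random swap against its current schedule and abandons the swap once the observed extra cost exceeds a budget. This rule caps the cost of exploration directly. It also limits the expected damage from accepting a bad swap, since only a swap that used every round of its test can be accepted. A good swap survives with probability at least $1/2$, which is enough to shrink the expected gap geometrically down to a noise floor.

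The analysis absorbs mistakes and does not need to exclude them. It therefore has no confidence intervals, union bound, or precedence graph. Uninformative swaps need no special treatment, because they leave the expected cost unchanged. One difference from [3] is that our algorithm uses random choices, whereas the algorithm displayed there does not. The theorems of [3] assert the existence of an algorithm with small expected regret, so they allow either kind.

**Lower Bound:** For completeness we also reprove Theorem 1.3 of [3], which is the case $m=1$ below. The extension to parallel machines was left open there.

**Theorem 1.2.** *For all $n,m,T\ge 1$ and every algorithm $\mathcal A$, randomized or not, there is an instance with independent job sizes in $[0,1]$ on which $\mathrm{Regret}(\mathcal A,T)\ge(\lceil n/m\rceil-1)\sqrt T/32$.*

Hence, for fixed $n>m$, the dependence on $T$ in Theorem 1.1 is optimal.

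### 1.2 Related Work

The announcement [3] outlines its proofs and defers details to a full version. Our comparison is with that outline, and we use none of its lemmas.

The closest work in method is a later paper by the same authors [4], which converts offline local search into bandit algorithms. For one machine, they show that a schedule of expected cost above $(1+\epsilon)\mathrm{OPT}$ has a swap that improves it by a factor of $1-\epsilon/n^2$. Using Chernoff bounds and successive elimination, they obtain regret $O(n^{12}\log^3T/\epsilon^4)$ against the relaxed benchmark $(1+\epsilon)\mathrm{OPT}$. Local search over swaps for this problem is thus their idea, and our Lemma 2.1 is an additive, $m$-machine relative of their improvement property. When $m=1$, the bubble sort step in its proof is the inversion formula of Lindermayr and Megow [9], which [3] also uses.

Ailon, Hatano, and Takimoto [1] obtain $\sqrt T$ regret for adversarial linear bandits over permutations, with polynomial work per period. This covers $m=1$, and the work can be amortized by repeating each decision, but such a proof would rest on their analysis. BubbleRank [8] improves a base ranking by exchanging neighbors, using click feedback and confidence bounds.

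Our other ingredients are also familiar. Noisy comparison with a neighboring solution appears in simulation optimization [2]. Sorting by random swaps is studied in [10], and with noisy comparisons in [7]. The budget rule is a truncated sequential test in the style of Wald [11]. Showing that a random move removes a fixed fraction of the gap in expectation is the multiplicative drift method [5]. Our contribution is to combine these into a short proof of the regret bound.

## 2 Proofs of the Results

We use two textbook facts [6] about the partial sums $S_k$ of bounded i.i.d. random variables $X_1,\dots,X_N$.

- *Wald's identity:* $\mathbb E[S_\tau]=\mathbb E[X_1]\,\mathbb E[\tau]$ for every stopping time $\tau\le N$.
- *Kolmogorov's inequality:* $\Pr[\max_{k\le N}|S_k-\mathbb E S_k|\ge\lambda]\le N\operatorname{Var}(X_1)/\lambda^2$ for every $\lambda>0$.

### 2.1 Single and Parallel Machine Settings

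If $m\ge n$, giving each job its own machine has no regret, so assume $m<n$.

A *list* $\pi=(\pi_1,\dots,\pi_n)$ is an ordering of the jobs. It defines a schedule by dealing the jobs to the machines in round-robin order. The job in position $i$ contributes to the completion times in positions $i,i+m,i+2m,\dots$, so

$$\mathrm{COST}(\pi,P)=\sum_{i=1}^n w_iP_{\pi_i},\qquad w_i:=\Big\lceil\frac{n-i+1}{m}\Big\rceil .$$

The *weights* $w_i$ are integers with $w_i-w_{i+1}\in\{0,1\}$. The cost of a list lies in $[0,W]$, where $W:=\sum_i w_i\le 2n^2/m$.

It is well known that lists suffice. Indeed, any schedule costs $\sum_jc_jP_j$, where $c_j$ counts $j$ and the jobs after it on its machine. At most $m$ jobs share a value of $c_j$, so the $k$-th smallest value is at least $\lceil k/m\rceil$. Listing the jobs by non-increasing $c_j$ therefore gives

$$c_{\pi_i}\ge w_i\quad\text{for all } i. \tag{1}$$

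So some list is optimal. By the rearrangement inequality, every list sorted by non-decreasing mean is optimal.

Swapping positions $i<j$ of $\pi$ lowers the expected cost by the *gain*

$$g_{ij}:=(w_i-w_j)(\mu_{\pi_i}-\mu_{\pi_j}),$$

which may be negative. Write $x^+=\max(x,0)$. The first lemma says that the positive gains cover the gap.

**Lemma 2.1.** *Every list $\pi$ satisfies $\Delta(\pi)\le\sum_{i<j}g_{ij}^+$.*

*Proof.* Permuting jobs among positions of equal weight changes neither side, so assume that jobs of equal weight appear in non-decreasing order of mean. Call $i<j$ an inversion if $\mu_{\pi_i}>\mu_{\pi_j}$. Every inversion then has $w_i-w_j\ge1$, and hence $g_{ij}\ge\mu_{\pi_i}-\mu_{\pi_j}$.

Bubble sort turns $\pi$ into an optimal list by exchanging each inverted pair of jobs once and no other pair. The two jobs are adjacent when exchanged, so their weights differ by at most $1$. The exchange therefore saves at most the difference of their means. Summing over the inversions proves the claim. ∎

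Algorithms 1 and 2 describe the method. A trial with parameter $s$ always lasts exactly $2s^2$ periods.

**Algorithm 1: Random swaps**
```
π ← (1, 2, ..., n)
for s = 1, 2, 4, 8, ... do                      // phase s
    repeat 2n² times: π ← Trial(π, s)
```

**Algorithm 2: Trial(π, s)**
```
Pick positions i < j uniformly at random
Let π' be π with positions i and j swapped
S ← 0
repeat s² times:                                // one round
    Use π for one period; let a be its cost
    if S ≤ sW then
        Use π' for one period; let b be its cost
        S ← S + b − a
    else
        Use π for one more period
if S ≤ sW then return π' (accept) else return π (reject)
```

**Lemma 2.2.** *Let $\tilde\pi$ be the list returned by $\mathrm{Trial}(\pi,s)$. Then*

*(a) the expected sum of the gaps of the schedules used in the trial is at most $2s^2\Delta(\pi)+2sW$;*

*(b) $\mathbb E[\Delta(\tilde\pi)]\le(1-1/n^2)\,\Delta(\pi)+2W/s$.*

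*Proof.* Condition on the chosen pair and let $g$ be its gain, so that $\Delta(\pi')=\Delta(\pi)-g$. For $k\le s^2$, let $X_k$ be the cost that $\pi'$ would have in the second period of round $k$, minus the cost of $\pi$ in the first period of that round. The $X_k$ are i.i.d. with mean $-g$, and $|X_k|\le W$. Each is a difference of two independent variables in $[0,W]$, so its variance is at most $W^2/2$.

Let $S_k=X_1+\dots+X_k$. Let $\tau$ be the first $k$ with $S_k>sW$, or $s^2$ if there is none. The trial uses $\pi'$ exactly $\tau$ times, and $S_\tau\le sW+W\le2sW$. By Wald's identity,

$$-g\,\mathbb E[\tau]=\mathbb E[S_\tau]\le2sW. \tag{2}$$

The gaps in the trial sum to $2s^2\Delta(\pi)-g\tau$, so (a) follows.

For (b), let $p$ be the probability of accepting. The expected gap of $\tilde\pi$ is $\Delta(\pi)-pg$.

- Suppose $g\le0$. Acceptance implies $\tau=s^2$, so $ps^2\le\mathbb E[\tau]$. Then (2) gives $-pg\le2W/s$.
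- Suppose $g>0$. Rejection implies $S_k-\mathbb ES_k\ge S_k>sW$ for some $k\le s^2$. By Kolmogorov's inequality, this has probability at most $s^2(W^2/2)/(sW)^2=1/2$. Hence $-pg\le-g/2$.

In both cases $-pg\le2W/s-g^+/2$. Now average over the $\binom n2\le n^2/2$ pairs. By Lemma 2.1 the average of $g^+/2$ is at least $\Delta(\pi)/n^2$, which gives (b). ∎

*Proof of Theorem 1.1.* Put $B_s:=2n^2W/s$. We claim that the current list has expected gap at most $3B_s$ before every trial of phase $s$.

Let $\delta_r$ be its expected gap after $r$ trials of that phase. Each trial uses fresh samples, so Lemma 2.2(b) applies conditionally on the past and gives

$$\delta_{r+1}-B_s\le(1-1/n^2)(\delta_r-B_s).$$

If $\delta_0\le3B_s$, it follows that $\delta_r\le B_s+2B_s(1-1/n^2)^r\le3B_s$ for all $r$. It also follows that the phase ends with

$$\delta_{2n^2}\le(1+2e^{-2})B_s\le\tfrac32B_s=3B_{2s}.$$

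The first phase starts with $\delta_0\le W\le3B_1$, so the claim holds by induction on the phases.

By the claim and Lemma 2.2(a), the regret of phase $s$ is at most

$$2n^2\big(2s^2\cdot3B_s+2sW\big)=2n^2(12n^2+2)\,sW\le26\,n^4Ws.$$

Let period $T$ fall in phase $L$. Gaps are nonnegative, so completing this phase can only add regret. Summing over $s=1,2,4,\dots,L$ bounds the regret by $52n^4WL$. If $L\ge2$, then phase $L/2$ was completed and took $n^2L^2\le T$ periods. Therefore

$$\mathrm{Regret}(\mathcal A,T)\le52\,n^3W\sqrt T\le104\,\frac{n^5}{m}\sqrt T .$$

If $L=1$, then $T\le4n^2$ and the regret is at most $TW\le2nW\sqrt T$, which is smaller still.

Finally, creating $\pi$ and computing $W$ takes $O(n)$ work. Switching between $\pi$ and $\pi'$ exchanges two entries of an array. Apart from that, each period involves at most one random pair and a constant number of arithmetic operations. ∎

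### 2.2 Lower Bound

We use the standard comparison of two instances, as does [3]. It is enough to make a single job random.

*Proof of Theorem 1.2.* Let $\epsilon=1/(8\sqrt T)$. In the instances $\mathcal I_+$ and $\mathcal I_-$, job $1$ is Bernoulli with mean $\frac12+\epsilon$ and $\frac12-\epsilon$ respectively. Every other job has size $\frac12$.

The two expected costs of any schedule add up to $\sum_jc_j$, which is at least $W$ by (1). A list with job $1$ last has expected cost $W/2+\epsilon$ on $\mathcal I_+$. A list with job $1$ first has expected cost $W/2-w_1\epsilon$ on $\mathcal I_-$. So the two gaps of any schedule add up to at least $(w_1-1)\epsilon$.

Let $q_+$ and $q_-$ be the two laws of the sequence $x\in\{0,1\}^T$ of sizes of job $1$. Then

$$\mathrm{KL}(q_+\|q_-)=2T\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16T\epsilon^2=\frac14 .$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\sum_x\min\{q_+(x),q_-(x)\}=1-\mathrm{TV}\ge\frac12$. Conditional on $x$, the schedules chosen by $\mathcal A$ have the same distribution in both instances. The two regrets therefore add up to at least

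$$\sum_x\min\{q_+(x),q_-(x)\}\cdot T(w_1-1)\epsilon\ \ge\ \frac{(w_1-1)\sqrt T}{16}.$$

One of them is at least half of this, and $w_1=\lceil n/m\rceil$. ∎

## 3 Conclusion and Future Work

Random swaps with a spending limit achieve the guarantees of [3] on any number of machines, without the logarithmic factor and with constant work in every period. The upper and lower bounds still differ by a factor of order $n^4$, and we have made no attempt to close this gap.

The upper bound uses the scheduling problem only through bounded costs and Lemma 2.1. It would be interesting to find other scheduling objectives for which the gains of a few local moves cover the gap.
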